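# The Price of Sums-of-Squares Certificates in Multistage Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hierarchy of Bertsimas, Iancu and Parrilo restricts controls to polynomials of degree $d$ and certifies the constraints by sums of squares. We show that the certificates alone can cancel nearly all the benefit of the higher degree. Consider $N$ periods, each with a disturbance in an $n$-dimensional simplex described by its facets. On positively homogeneous instances, the worst-case ratio between the value at level $d$ and the optimum is $\Theta\big(1+N/(1+d/\sqrt n)\big)$. A constant factor therefore requires level $\Theta(N\sqrt n)$, although policies of degree $N$ are optimal. The lower bound uses a strictly feasible inventory problem with $(n+1)^N$ controls. We also give instances of polynomial size that have an optimal quadratic policy but are solved at no level, even with two scalar interval disturbances. Admitting products of constraints improves the ratio to $N/d$ for $d\le N$. For suitably large $n$, this is tight within a factor $3/2$, even when a quadratic policy is optimal.**

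***Index Terms*—Lower bounds, polynomial policies, robust optimization, semidefinite programming, sums-of-squares.**

## I. Introduction

Sequential decision problems with adversarial disturbances can seldom be solved exactly, and much of robust optimization concerns restrictions that make them tractable. In this paper, we determine how much is lost in one such restriction.

We consider linear systems

$$x_k=A_kx_{k-1}+B_ku_{k-1}+C_kw_k,\qquad k=1,\dots,N, \tag{1}$$

with known initial state $x_0$. Each disturbance lies in the simplex

$$\Delta=\Big\{w\in\mathbb R^n:\ w\ge0,\ |w|:=\sum_{i=1}^n w(i)\le1\Big\}. \tag{2}$$

This set models up to one unit of demand spread over $n$ products, and $n=1$ is box uncertainty. For $k=0,\dots,N$, the control $u_k$ may depend on $w_1,\dots,w_k$, and must satisfy

$$E_kx_k+F_ku_k\le b_k \tag{3}$$

in every scenario. The objective is the worst case of $\sum_kh_k(x_k,u_k)$, where each $h_k$ is a maximum of finitely many affine functions. We denote the optimal value by $J^\star$. The state and control dimensions are unrestricted.

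Affine policies [2] are optimal in some one-dimensional problems [3] and for a single simplex [4], but can be far from optimal otherwise [4], [5]. Bertsimas, Iancu and Parrilo [1] proposed polynomial policies, with the constraints enforced by the sums-of-squares (SOS) certificates of Putinar [6]. Each degree gives one semidefinite program (SDP). They proved that multiaffine policies are optimal for box uncertainty, and found cubic policies within 1% of optimal in their inventory experiments. On this evidence, they suggested that the certificates lose little compared with the restriction on the degree. Other SDP approximations for linear and quadratic rules appear in [7].

Simplices are the natural setting in which to test this suggestion. Products of simplices are exactly the polytopes with polynomial barycentric coordinates [8]. In our model, these coordinates give an optimal policy of degree $N$, so any gap beyond that level is due to the certificates.

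The closest earlier work concerns the certification of a single polynomial. Building on Stengle's use of Markov's inequality [9], Baldi and Slot [10] proved that degree-$d$ Putinar certificates for $(1-x^2)(1-y^2)$ on the square have error $\Omega(d^{-8})$. The sharp rate $\Theta(d^{-4})$ was recently announced in [11]. These errors are small, and the dimension is fixed. Moreover, such results do not bound the hierarchy of [1], because the SDP *chooses* the polynomials that it certifies. A lower bound must exclude every policy.

Our contributions are as follows.

- We determine the worst-case ratio of the hierarchy on homogeneous instances of (1)–(3), up to absolute constants, for all $N$, $n$ and $d$. For $d=o(\sqrt n)$, it is asymptotically $N$, the ratio of affine policies. The lower bound holds for every description of the simplices, and the upper bound for the description by facets.
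- We give instances of polynomial size with an optimal quadratic policy, on which the gap is $\Omega(d^{-2})$ at every level. For fixed $N$ and $d=o(\sqrt n)$, their ratio also tends to $N$.
- We show that adding products of constraints removes the factor $\sqrt n$, and determine the worst case of the resulting hierarchy over all $n$ within a factor $3/2$.

Section II states the hierarchy and gives a first example. Section III contains the main result, Section IV treats stronger certificates, and Section V concludes. The proofs are in the Appendix.

### Notation

We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$. The vertices of $\Delta$ are $e_0=0$ and the unit vectors $e_1,\dots,e_n$. Vertices of $\Delta^N$ are indexed by $a\in\mathcal A=\{0,\dots,n\}^N$, and $\operatorname{supp}a=\{k:a_k\ne0\}$. We set $w_k(0)=1-|w_k|$. Sums over a product index $i$ run over $[n]$.

## II. Problem Description

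### A. The Hierarchy

As in [1], a *description* is a finite list of polynomials $g_j$, each involving the disturbance of a single period, such that $\Delta^N=\{g_j\ge0\ \forall j\}$. The *standard description* consists of the $w_k(i)$ with $0\le i\le n$. We use three cones:

- $\mathcal Q_d$ consists of the sums $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are SOS and every term has degree at most $d$.
- $\mathcal T_d$ is defined in the same way, but also admits products of the $g_j$, as in Schmüdgen's theorem [12].
- $\mathcal P_d$ consists of all polynomials of degree at most $d$ that are nonnegative on $\Delta^N$.

For $\mathcal C\in\{\mathcal Q,\mathcal T,\mathcal P\}$, let $J_d^{\mathcal C}$ be the infimum of $J$ over polynomials $u_k,\tilde h_k$ of degree at most $d$ in $w_1,\dots,w_k$, subject to the following polynomials lying in $\mathcal C_d$:

1. every slack in (3);
2. $\tilde h_k$ minus each affine piece of $h_k$;
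3. $J-\sum_k\tilde h_k$.

Thus $J_d^{\mathcal Q}\ge J_d^{\mathcal T}\ge J_d^{\mathcal P}\ge J^\star$. Future disturbances can be removed from any certificate by setting them to zero.

The values $J_d^{\mathcal Q}$ form the hierarchy of [1], for a horizon $N+1$ whose last disturbance has no effect.¹ Cost ratios are meaningless if constants may be added to the cost. We therefore call an instance *homogeneous* if $x_0=0$, all $b_k=0$, all pieces of the $h_k$ are linear, and $0<J^\star<\infty$.

¹ In [1], certificates have degree up to $\max\{d,\max_j\deg g_j\}$, and our lower bounds apply with that number in place of $d$. For the standard description, the convention of [1] on $\deg\sigma_0$ shifts the level by at most one.

### B. A First Example

*Example 1:* Let $G$ be a graph on $[N]\times[n]$ with no edge inside a period. The state records the disturbances, and the only decision is taken at time $N$. It assigns an amount $u_e\ge0$ to each edge, subject to

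$$\sum_{e\text{ joining }(k,i)\text{ to period }l}u_e\ \le\ w_k(i)\qquad\text{for all }k\ne l,\ i\in[n]. \tag{4}$$

The cost is $\big(\sum_k|w_k|-\sum_eu_e\big)^+$. For $N=2$, this is a transportation problem with uncertain supplies and demands.

Let $\alpha(G)$ be the largest size of an independent set with at most one vertex in each period. Then

$$J^\star=J_2^{\mathcal P}=\alpha(G). \tag{5}$$

This is a variant of a classical formula for the independence number [13]. The policy $u_e=w_k(i)w_l(j)$, for $e=\{(k,i),(l,j)\}$, is feasible. It makes $\sum_k|w_k|-\sum_eu_e$ affine in each $w_k$, so the maximum occurs at a vertex of $\Delta^N$. There, the expression counts the selected graph vertices minus the edges among them. Deleting one endpoint of each such edge shows that the count is at most $\alpha(G)$. Conversely, a scenario that selects an independent set forces $u=0$.

**Theorem 1:** Let $N\ge2$ and let $G$ be the complete $N$-partite graph, so that $J^\star=J_2^{\mathcal P}=1$. For every description,

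$$J_d^{\mathcal Q}\ge N-\binom N2\frac{(d-1)^2}{n}\quad(d\ge1),\qquad J_d^{\mathcal Q}\ge1+\frac1{4(d-1)^2}\quad(d\ge2).$$

*Proof:* See Appendix B. ∎

For $N=2$ and $n=100$, the cubic level has a gap of at least 96%, although a quadratic policy is optimal.

The second bound applies already to two scalar disturbances and one scalar control. Hence the optimality of multiaffine policies for boxes [1, Theorem 2] has no counterpart for the SDP, at any level. If the constraint $w_1+w_2-u\le1$ is appended to this instance, the policy $u=w_1w_2$ remains feasible, but every SDP in the hierarchy is infeasible.

## III. Worst-Case Performance of the Hierarchy

Example 1 has no strictly feasible policy, and its bounds do not capture the dependence on the horizon. Our main example addresses both points.

### A. The Lower Bound

*Example 2:* In period $k$, demand $w_k$ arrives for the $n$ products of family $k$. At time $N$, a retailer orders $y_a\ge0$ kits of each type $a\in\mathcal A$. A kit contains one unit of product $a_k$ from each family $k\in\operatorname{supp}a$. The supply of product $(k,i)$ is therefore $Y_k(i)=\sum_{a:a_k=i}y_a$. With unit ordering and backlogging costs, and holding cost $H$, the total cost is

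$$\sum_ay_a+\sum_{k,i}\big(w_k(i)-Y_k(i)\big)^++H\sum_{k,i}\big(Y_k(i)-w_k(i)\big)^+. \tag{6}$$

The policy $y_a=\prod_kw_k(a_k)$ always costs 1, and every order costs at least 1 when $w_1=e_1$. Hence $J^\star=1$. The only constraints are $y_a\ge0$, so any positive constant order is strictly feasible.

**Theorem 2:** Let $0<\eta\le1/10$ and $H\ge13/\eta$. For every description and all $N,n,d\ge1$, any policy for Example 2 with all $y_a\in\mathcal Q_d$ has worst-case cost at least

$$\frac{(1-8\eta)\,N}{1+3000\,\eta^{-3}\,d/\sqrt n}.$$

*Proof:* See Appendix C. ∎

The theorem bounds the true cost of the policy, so it does not depend on how (6) is majorized or certified.

The idea is as follows. A term $g(w_k)p^2$ can use the inequalities of one period, but in every other period it is a square. We construct a demand distribution under which a square needs degree of order $\sqrt n$ in a period to distinguish a demand of about $1/n$ from no demand. Each term can therefore serve only $1+O(d/\sqrt n)$ periods.

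### B. A Matching Guarantee

**Theorem 3:** With the standard description, every homogeneous instance satisfies, for all $d\ge1$,

$$J_d^{\mathcal Q}\le\min\Big\{N,\ \max\big\{32,\ 2304\,N\sqrt n/d\big\}\Big\}\,J^\star .$$

*Proof:* See Appendix D. ∎

Let $\Gamma(N,n,d)$ be the supremum of $J_d^{\mathcal Q}/J^\star$ over homogeneous instances with the standard description. Since $\Gamma\ge1$, the two theorems give our main result.

**Corollary 1:** With absolute implied constants,

$$\Gamma(N,n,d)=\Theta\Big(1+\frac{N}{1+d/\sqrt n}\Big).$$

Moreover, $\Gamma(N,n,d)/N\to1$ as $d/\sqrt n\to0$, uniformly in $N$.

Theorems 1 and 3 give $\Gamma(N,n,1)=N$, which is the ratio of affine policies. Improving it by any fixed percentage requires $d=\Omega(\sqrt n)$. At that level, the SDP as formulated in [1] has blocks of order $\exp(\Omega(\sqrt n\log n))$. We have not optimized the constants.

## IV. Other Certificates

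The lower bounds above survive any redundant inequalities within a period. They do not survive products across periods. For instance, $J_N^{\mathcal T}=J^\star$ in Example 2 with the standard description. The next result shows how far this modification goes.

**Theorem 4:**

(a) With the standard description and $1\le d\le N$, every homogeneous instance satisfies $J_d^{\mathcal T}\le(N/d)J^\star$.

(b) Let $d\ge2$ and $\omega=\lfloor3d/2\rfloor$. Let $q\ge N$ be an odd prime, and let $n=q^{\omega-1}$. There is an instance of Example 1 with $J^\star=J_2^{\mathcal P}\le\omega$ and $J_d^{\mathcal T}\ge N$ for every description.

*Proof:* See Appendices D and E. ∎

Part (a) averages the multiaffine interpolation of [1] over sets of $d$ periods. It uses only constant multipliers, so a linear program achieves it. Part (b) shows that an optimal quadratic policy does not make the guarantee substantially better. Its proof evaluates polynomials only at vertices, so it also applies if $\Delta$ is replaced by its vertex set.

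## V. Conclusion

For homogeneous problems with simplex uncertainty, level $d$ of the hierarchy of [1] effectively coordinates about $1+d/\sqrt n$ periods in the worst case. With products of constraints, it coordinates at least $d$ of them, up to the horizon. This suggests including products across periods whenever the disturbances are high-dimensional and nonnegative.

Our large gaps require large $n$, so they do not conflict with the scalar experiments of [1]. We leave open the corresponding question for ellipsoids, and whether level $\Omega(N\sqrt n)$ is necessary on instances of size polynomial in both $N$ and $n$.

## Appendix

### A. Univariate Polynomials

We use three classical facts about a polynomial $q$ of degree at most $m$ [14], [15]. Norms are taken on $[0,1]$.

- **(F1)** $\|q'\|_\infty\le2m^2\|q\|_\infty$ (Markov).
- **(F2)** $\|q\|_\infty\le(m+1)\|q\|_{L^2}$ (by expansion in Legendre polynomials).
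- **(F3)** If $q\ge0$ on $[0,1]$, then $q=\sigma_0+t\sigma_1+(1-t)\sigma_2$, with SOS $\sigma_i$ and terms of degree at most $m+1$. This is Lukács's theorem combined with $t(1-t)=t(1-t)^2+(1-t)t^2$.

Define the logistic iterates $L_0(t)=t$ and $L_{j+1}=4L_j(1-L_j)$. The polynomial $L_j$ has degree $2^j$ and maps $[0,1]$ into itself. Since $L_j=L_j^2+L_{j+1}/4$,

$$t=\sum_{j<m}4^{-j}L_j(t)^2+4^{-m}L_m(t). \tag{7}$$

For $D=2^m$, let $\varphi_D=\prod_{j<m}(1-L_j)$. It has degree $D-1$, and $L_m=D^2t\varphi_D$. In particular, $L_j\le4^jt$ on $[0,1]$, and there

$$\max\{0,\,1-D^2t/3\}\le\varphi_D(t)\le\min\{1,\,(D^2t)^{-1}\}. \tag{8}$$

### B. Proof of Theorem 1

Take a solution of the level-$d$ SDP. Fix $k\ne l$ and $i$, and let $r$ be the left side of (4). Both $r$ and $w_k(i)-r$ lie in $\mathcal Q_d$. We claim that

$$r\le(d-1)^2\,w_k(i)^2\qquad\text{on }\Delta^N. \tag{9}$$

Fix the disturbances in all periods other than $k$ and $l$. Write $w_l=v$ and $w_k=(1-t)z+te_i$, where $z\in\Delta$ is fixed and $z(i)=0$. These segments cover $\Delta$.

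Let $p\in\mathcal Q_d$ vanish for $t=0$ and $v\in\Delta$. Split $p=p_1+p_2$, where $p_1$ collects the terms whose generator belongs to period $l$. Then $p_1\ge0$ on $\mathbb R\times\Delta$, and $p_2\ge0$ on $[0,1]\times\mathbb R^n$. Both vanish on $\{0\}\times\Delta$, and hence on $\{0\}\times\mathbb R^n$.

The first inequality forces $\partial_tp_1(0,v)=0$ on $\Delta$, and hence identically. The second gives $\partial_tp_2(0,v)\ge0$ on $\mathbb R^n$. Thus $\partial_tp(0,v)\ge0$ for *all* $v\in\mathbb R^n$.

Applying this to $r$ and $t-r$ shows that the polynomial $\partial_tr(0,\cdot)$ is bounded on $\mathbb R^n$, and so is constant. At $v=0$, the constraints force $r=0$ for $t\in[0,1]$, so the constant is zero.

For fixed $v\in\Delta$, we can therefore write $r=t\psi(t)$, where $\psi(0)=0$, $\deg\psi\le d-1$, and $0\le\psi\le1$ on $[0,1]$. Applying (F1) to $\psi-1/2$ gives $\psi(t)\le(d-1)^2t$, which proves (9).

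When all $w_k(i)=1/n$, (9) gives $\sum_eu_e\le\binom N2(d-1)^2/n$. This proves the first bound. When $w_1=te_1$, $w_2=e_1$, and all other disturbances vanish, the cost is at least $1+t-(d-1)^2t^2$. Taking $t=1/(2(d-1)^2)$ proves the second. ∎

### C. Proof of Theorem 2

Let $\kappa=\eta^2/108$, and let $D$ be the largest power of two not exceeding $\max\{1,\kappa\sqrt n\}$. Thus $D>\kappa\sqrt n/2$. For $w\in\Delta$, let $w^{(i)}$ be $w$ with its $i$th coordinate set to zero.

**Lemma 1:** There are a probability measure $\nu$ on $\Delta$, events $\Omega_1,\dots,\Omega_n$, and $\theta\in[1,2]$ with the following properties. Write
$$R_ip(w)=\mathbf 1_{\Omega_i}(w)\big[p(w)-\theta p(w^{(i)})\big],$$
and take norms in $L^2(\nu)$. For every polynomial $p$ and every $i$:

(i) $\mathbb E\sum_jw(j)\mathbf 1_{\Omega_j}\ge1-5\eta$;

(ii) $\mathbb E[\mathbf 1_{\Omega_i}\,p(w^{(i)})^2]\le\eta^{-1}\mathbb E[\mathbf 1_{w(i)=0}\,p^2]$;

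(iii) $\|R_ip\|^2\le9\eta^{-1}\|p\|^2$;

(iv) $\|R_ip\|^2\le\eta\|p\|^2$ if $\deg p<D$.

*Proof:* Put $\tau=(1-2\eta)/n$. If $D=1$, let $\zeta=0$ and $\theta=1$.

Otherwise $2\le D\le\kappa\sqrt n$, so $s_0:=\tau/\eta\le1/(\eta n)\le1$. In this case, let $\theta=\varphi_D(s_0)^{-2}$, which lies in $[1,2]$ by (8). Let $\zeta$ be the image, under $s\mapsto\eta s$, of the measure
$$(\eta D^4/n)\,\varphi_D(s)^4\,ds\quad\text{on }[0,1].$$
By (8), $\int_0^1\varphi_D^4\,ds\le\frac43D^{-2}$ and $\int_0^1s\varphi_D^4\,ds\le D^{-4}$. Hence, in both cases, $\zeta$ has mass $|\zeta|\le\eta$ and first moment at most $\eta^2/n$.

Define the probability measure
$$\mu=(1-2\eta)\delta_\tau+\zeta+(2\eta-|\zeta|)\delta_0.$$
Let $\nu$ be $\mu^{\otimes n}$ conditioned on $\Delta$. Let $\Omega_i$ be the event that $w(i)=\tau$ and

$$\sum_{j\ne i}w(j)\le(n-1)\tau+\eta. \tag{10}$$

We have $n\tau+2\eta=1$, and $\mu$ is supported in $[0,\tau+\eta]$. Thus (10) implies $w\in\Delta$ for $\mu$-almost every value of $w(i)$. Given other coordinates satisfying (10), the conditional law of $w(i)$ under $\nu$ is therefore $\mu$.

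Under $\mu^{\otimes n}$, the sum $\sum_{j\ne i}(w(j)-\tau)^+$ has mean at most $\eta^2$. So (10) fails with probability at most $\eta$, and $\nu(\Omega_i)\ge(1-2\eta)(1-\eta)$. Since $(1-2\eta)^2(1-\eta)\ge1-5\eta$, this proves (i).

Property (ii) follows by conditioning on the other coordinates and using $\mu(\{0\})\ge\eta$. It implies $\|R_ip\|^2\le(2+8/\eta)\|p\|^2$, which gives (iii).

Property (iv) is trivial when $D=1$. Otherwise, condition again, so that $p$ is univariate, and put $q(s)=p(\eta s)\varphi_D(s)^2$. Its degree is less than $3D$, so (F1) and (F2) give $\|q'\|_\infty\le54D^3\|q\|_{L^2[0,1]}$. Consequently,

$$|p(\tau)-\theta p(0)|^2=\theta^2|q(s_0)-q(0)|^2\le\frac{4\cdot54^2D^6}{\eta^2n^2}\cdot\frac n{\eta D^4}\int p^2d\zeta\le\eta\int p^2d\mu .$$

The last step uses $D^2/n\le\kappa^2$. Integrating over the other coordinates proves (iv). ∎

We now prove the theorem. Draw $w_1,\dots,w_N$ independently from $\nu$.

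*Step 1: Distributing the degree.* Let $p$ have total degree at most $d/2$. Write $p=p_l^-+p_l^+$, where $p_l^-$ is the orthogonal projection, in the variable $w_l$, onto polynomials of degree less than $D$. We claim that

$$\sum_l\|p_l^+\|^2\le\frac d{2D}\|p\|^2. \tag{11}$$

Let $\mathcal H_j\subset L^2(\nu)$ be the orthogonal complement of the polynomials of degree less than $j$ in those of degree at most $j$. Then $p$ is an orthogonal sum of components in $\mathcal H_{j_1}\otimes\dots\otimes\mathcal H_{j_N}$ with $\sum_lj_l\le d/2$. Each component has $j_l\ge D$ for at most $d/(2D)$ periods, which proves (11).

*Step 2: One kit.* Fix $a\in\mathcal A$ and put $S=\operatorname{supp}a$. For $l\in S$, let $I_l$ and $Z_l$ be the indicators of $w_l\in\Omega_{a_l}$ and of $w_l(a_l)=0$. With $R_{a_l}$ acting on $w_l$,
$$I_l\,p=\theta I_l\,p(\dots,w_l^{(a_l)},\dots)+R_{a_l}p_l^-+R_{a_l}p_l^+ .$$
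Lemma 1 then gives

$$\mathbb E[I_lp^2]\le\frac{12}\eta\mathbb E[Z_lp^2]+3\eta\|p\|^2+\frac{27}\eta\|p_l^+\|^2. \tag{12}$$

The polynomial $y_a$ is a sum of terms $g(w_k)p^2$ with $g\ge0$ on $\Delta$ and $\deg p\le d/2$, where $g=1$ is allowed. For each term, condition on $w_k$ and apply (11) and (12) to the periods in $S\setminus\{k\}$. For period $k$, use only $I_k\le1$. Multiplying by $g(w_k)$, integrating, and adding the terms yields

$$\sum_{l\in S}\mathbb E[I_ly_a]\le\Big(1+\frac{27d}{2\eta D}+3\eta|S|\Big)\mathbb Ey_a+\frac{12}\eta\sum_{l\in S}\mathbb E[Z_ly_a]. \tag{13}$$

*Step 3: All kits.* Let $M$, $B$ and $X$ be the expectations of the three sums in (6), so that the expected cost is $M+B+HX$. Sum (13) over $a$. By Lemma 1(i), the left side becomes
$$\mathbb E\sum_{l,i}\mathbf 1_{\Omega_i}(w_l)Y_l(i)\ge(1-5\eta)N-B.$$
On the right side, we use
$$\mathbb E\sum_a|\operatorname{supp}a|\,y_a=\mathbb E\sum_{l,i}Y_l(i)\le N+X,\qquad \mathbb E\sum_{l,i}\mathbf 1_{w_l(i)=0}Y_l(i)\le X.$$
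Therefore
$$(1-8\eta)N\le\Big(1+\frac{27d}{2\eta D}\Big)M+B+\Big(\frac{12}\eta+3\eta\Big)X\le\Big(1+\frac{2916\,d}{\eta^3\sqrt n}\Big)(M+B+HX).$$
The worst-case cost is at least the expected cost. ∎

### D. Proofs of Theorems 3 and 4(a)

Call a family of polynomials $(\lambda_a)_{a\in\mathcal A}$ *causal* if, for every $k=0,\dots,N$, its sums over $a_{k+1},\dots,a_N$ depend only on $w_1,\dots,w_k$. In particular, its *mass* $\Lambda=\sum_a\lambda_a$ is constant.

**Lemma 2:** Suppose a causal family of mass $\Lambda$ has all $\lambda_a\in\mathcal C_d$, and

$$\sum_{a:a_k=i}\lambda_a=w_k(i),\qquad k\in[N],\ i\in[n]. \tag{14}$$

Then $J_d^{\mathcal C}\le\Lambda J^\star$ for every homogeneous instance.

*Proof:* Take any feasible policy, with worst-case cost $J$. Let $u_k^a$, $x_k^a$ and $h_k^a$ be its controls, states and costs in the vertex scenario $a$. Set $u_k=\sum_a\lambda_au_k^a$ and $\tilde h_k=\sum_a\lambda_ah_k^a$. By causality, these depend only on $w_1,\dots,w_k$.

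By (14) and $x_0=0$, the resulting states are $x_k=\sum_a\lambda_ax_k^a$. By homogeneity, every polynomial to be certified is a nonnegative combination of the $\lambda_a$. This includes $\Lambda J-\sum_k\tilde h_k=\sum_a\lambda_a(J-\sum_kh_k^a)$. ∎

Let $S\subseteq[N]$, and let $\beta=(\beta_0,\dots,\beta_n)$ be polynomials on $\mathbb R^n$ with sum 1. Define $\pi_a^{S,\beta}=\prod_{k\in S}\beta_{a_k}(w_k)$ if $\operatorname{supp}a\subseteq S$, and $\pi_a^{S,\beta}=0$ otherwise. This family is causal and has mass 1. Its sum in (14) equals $\beta_i(w_k)$ for $k\in S$, and 0 for $k\notin S$.

*Proof of Theorem 4(a):* Take $\beta_i=w(i)$ for $0\le i\le n$. Let $\lambda$ be $N/d$ times the average of $\pi^{S,\beta}$ over all $S$ of size $d$, and apply Lemma 2. ∎

Since $\mathcal T_1=\mathcal Q_1$, this also proves $J_d^{\mathcal Q}\le NJ^\star$.

For the rest of Theorem 3, we must certify certain products without using product terms. The next lemma truncates a square root, as in [16], and absorbs a remainder with small coefficients, in the spirit of [17].

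**Lemma 3:** The polynomial $P=\prod_{k=1}^r(1-z_k/4)$ can be written as $\sigma_0+\sum_k\sigma_k(1-z_k^2)$, with SOS $\sigma_k$ and terms of degree at most $8r+8$.

*Proof:* For a power series $F$, use the submultiplicative norms $\|F\|_{(\rho)}=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$. We have $\|P^{-1}\|_{(2)}=2^r$ and $\|P^{1/2}\|_{(2)}\le2^{r/2}$. The absolute values of the coefficients of $\sqrt{1-t}$ sum to 2. Hence
$$F=P^{1/2}\big(1-2^{-r}P^{-1}\big)^{1/2}$$
is well defined, with $F^2=P-2^{-r}$ and $\|F\|_{(2)}\le2^{1+r/2}$.

Let $h$ be the truncation of $F$ to degree $2r+2$. The polynomial $e=P-2^{-r}-h^2=(F-h)(F+h)$ has degree at most $4r+4$, and
$$\|e\|_{(1)}\le2^{-2r-3}\cdot2\|F\|_{(2)}^2\le2^{-r}.$$
So $P-h^2=2^{-r}+e$ is a nonnegative combination of 1 and polynomials $1\pm z^\alpha$ with $|\alpha|\le4r+4$. Finally,
$$2(1\pm z^\alpha)=(1\pm z^\alpha)^2+(1-z^{2\alpha}),$$
and $1-z^{2\alpha}$ telescopes into terms $z^{2\gamma}(1-z_k^2)$. ∎

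*Proof of Theorem 3:* Let $r=2^K$ with $2\le r\le N$. We construct a family of mass at most $16N/r$ whose certificates have degree at most $72r\sqrt n$.

Let $m$ be the least positive integer with $4^m\ge n$, so that $2^m\le2\sqrt n$. By (7), $t=s_0+\dots+s_K$, where
$$s_0=\sum_{j\le m}4^{-j}L_j^2,\qquad s_j=4^{-m-j}L_{m+j}^2\ \ (0<j<K),\qquad s_K=4^{-m-K}L_{m+K}.$$
The degree of $s_j$ is at most $D_j=2^{m+j+1}$, and $s_j$ is SOS for $j<K$.

Put $f_j(w)=4^j\sum_is_j(w(i))$. We have
$$1-f_0=w(0)+\sum_i4^{-m-1}L_{m+1}(w(i)),\qquad 1-f_j=\sum_i\big(1/n-4^js_j(w(i))\big)\quad(j\ge1).$$
Each univariate summand is nonnegative on $[0,1]$, and $1-w(i)\in\mathcal Q_1$. By (F3), $1-f_j\in\mathcal Q_{D_j+1}$. For $j<K$, multiplying by the SOS polynomial $1+f_j$ gives $1-f_j^2\in\mathcal Q_{2D_j+1}$.

Define $\beta^j_i=4^{j-1}s_j(w(i))$ for $i\in[n]$, and $\beta_0^j=1-f_j/4$. For each $j$, partition $[N]$ into a collection $\mathcal S_j$ of $\lceil N/r_j\rceil$ blocks of size at most $r_j=2^{K-j}$. Set
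$$\lambda=\sum_{j=0}^K4^{1-j}\sum_{S\in\mathcal S_j}\pi^{S,\beta^j}.$$
This family is causal and satisfies (14). Its mass is at most $\sum_j4^{1-j}\cdot2N/r_j\le16N/r$.

For $j=K$, the blocks are singletons, and every $\beta_i^K$ lies in $\mathcal Q_{D_K+1}$. For $j<K$, each nonzero $\pi_a^{S,\beta^j}$ is an SOS of degree at most $r_jD_j$, multiplied by at most $r_j$ factors $1-f_j(w_k)/4$. Substituting $z_k=f_j(w_k)$ in Lemma 3 certifies this product. In all cases, the certificate has degree at most
$$(9r_j+8)D_j+1\le18r_jD_j\le72r\sqrt n.$$

Now let $\xi=\min\{N,d/(72\sqrt n)\}$. If $\xi\ge2$, choose $r\in(\xi/2,\xi]$, and Lemma 2 gives a ratio of at most $32N/\xi$. If $\xi<2$, the ratio $N$ is already below $32N/\xi$. Since $32N/\xi=\max\{32,\,2304N\sqrt n/d\}$, the theorem follows. ∎

### E. Proof of Theorem 4(b)

The graph uses pairwise consistency checks of the kind found in verifiable secret sharing [18]. The positivity argument is that of Grigoriev [19] and Schoenebeck [20], extended to larger fields by Tulsiani [21].

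*The graph.* Identify the periods with distinct elements of $\mathbb F_q$. Identify $[n]$ with the group $\mathcal L$ of polynomials over $\mathbb F_q$ of degree at most $\omega-2$. For $k\ne l$, join $(k,f_k)$ to $(l,f_l)$ unless

$$f_k(l)-f_l(k)=(kl)^{\omega-1}(k-l). \tag{15}$$

Suppose (15) holds throughout a set $S$ of $\omega+1$ periods. Put $c_k=\prod_{l\in S\setminus\{k\}}(k-l)^{-1}$ and $M_j=\sum_{k\in S}c_kk^j$. By Lagrange interpolation, $M_j=0$ for $j<\omega$, and $M_\omega=1$.

Multiply (15) by $c_kc_l(k-l)$ and sum over $k,l\in S$. The left side vanishes, since $(k-l)f_k(l)$ has degree less than $\omega$ in $l$, and symmetrically for the other term. The right side equals $2M_{\omega+1}M_{\omega-1}-2M_\omega^2=-2\ne0$. Thus $\alpha(G)\le\omega$, and (5) gives the first assertion.

*A linear functional.* For $|S|\le\omega$, let $\mu_S$ be uniform on the labelings in $\mathcal L^S$ that satisfy (15). If $|S|<\omega$, interpolation extends each such labeling to a further period in exactly $q^{\omega-1-|S|}$ ways. So the $\mu_S$ exist and have consistent marginals.

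For a character $\chi$ of $\mathcal L^N$ depending only on such a set $S$, define $\tilde{\mathbb E}\chi=\mathbb E_{\mu_S}\chi$, and extend linearly. Then $\tilde{\mathbb E}$ agrees with $\mathbb E_{\mu_S}$ on all functions of the periods in $S$. Through the substitution $w_k=e_{f_k}$, it is defined on polynomials of degree at most $d$.

*Positivity on $\mathcal T_d$.* Consider a term $p^2\prod_jg_j$ whose nonconstant generators involve a set $S$ of $s$ periods. Then $\deg p\le(d-s)/2$. On labelings, the term equals $F^2$, where $F=p\,(\prod_jg_j)^{1/2}$.

The function $F$ is a combination of characters, each depending on $S$ and at most $(d-s)/2$ further periods. Any three of these characters together involve at most $s+3(d-s)/2\le3d/2$ periods. They can therefore be evaluated under a single measure $\mu_{S'}$.

This measure is uniform on a coset of a subgroup, on which every character is either constant or has mean zero. Hence the entries $W_{\chi\chi'}=\tilde{\mathbb E}[\chi\overline{\chi'}]$ are zero or have modulus one. Moreover, $W_{\chi\chi''}=W_{\chi\chi'}W_{\chi'\chi''}$ whenever both factors are nonzero. The Hermitian matrix $W$ has unit diagonal, so it is block diagonal with positive semidefinite blocks of rank one. It follows that $\tilde{\mathbb E}F^2\ge0$.

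*The value.* Take a feasible solution with objective $J$, and an edge $e=\{(k,i),(l,j)\}$. The polynomial $u_e$ vanishes at every vertex of $\Delta^N$ with $w_k(i)=0$ or $w_l(j)=0$. Setting a coordinate of a vertex to zero gives another vertex. By inclusion–exclusion, $u_e$ therefore agrees on the vertices with the sum of its monomials divisible by $w_k(i)w_l(j)$.

Each such monomial involves at most $d$ periods and vanishes under the corresponding $\mu_S$, because $e$ is an edge. Thus $\tilde{\mathbb E}u_e=0$, while $\tilde{\mathbb E}|w_k|=1$. Adding the cost certificates gives
$$J-\sum_k|w_k|+\sum_eu_e\in\mathcal T_d.$$
Applying $\tilde{\mathbb E}$ yields $J\ge N$. ∎

## References

[1] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "A hierarchy of near-optimal policies for multistage adaptive optimization," *IEEE Trans. Autom. Control*, vol. 56, no. 12, pp. 2809–2824, 2011.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, pp. 351–376, 2004.

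[3] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, pp. 363–394, 2010.

[4] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, pp. 491–531, 2012.

[5] O. El Housni and V. Goyal, "On the optimality of affine policies for budgeted uncertainty sets," arXiv:1807.00163.

[6] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, pp. 969–984, 1993.

[7] G. Xu and G. A. Hanasusanto, "Improved decision rule approximations for multi-stage robust optimization via copositive programming," arXiv:1808.06231.

[8] T. Baumbach and M. Winter, "Rational barycentric coordinates and low degree adjoints," arXiv:2611.02110, 2026.

[9] G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity*, vol. 12, pp. 167–174, 1996.

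[10] L. Baldi and L. Slot, "Degree bounds for Putinar's Positivstellensatz on the hypercube," *SIAM J. Appl. Algebra Geom.*, vol. 8, pp. 1–25, 2024.

[11] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[12] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets," *Math. Ann.*, vol. 289, pp. 203–206, 1991.

[13] J. Abello, S. Butenko, P. M. Pardalos, and M. G. C. Resende, "Finding independent sets in a graph using continuous multivariable polynomial formulations," *J. Global Optim.*, vol. 21, pp. 111–137, 2001.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York: Springer, 1995.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc., 1975.

[16] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

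[17] J. B. Lasserre and T. Netzer, "SOS approximations of nonnegative polynomials via simple high degree perturbations," *Math. Z.*, vol. 256, pp. 99–112, 2007.

[18] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *Proc. STOC*, 1988.

[19] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, pp. 613–622, 2001.

[20] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. FOCS*, 2008.

[21] M. Tulsiani, "CSP gaps and reductions in the Lasserre hierarchy," in *Proc. STOC*, 2009.
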